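# ELIMINATION OF QUASI-EXTREMAL POINTS OF SMOOTH MAPS

Claude

*Autonomous unpublished manuscript*

*Let $M$ and $N$ be closed connected manifolds with $\dim M>\dim N\ge 2$. We prove that a map $M\to N$ is homotopic to a stably open smooth map if and only if the image of the fundamental group has finite index and the Agrachev–Gamkrelidze index inequality has a formal solution over the map. The second condition is automatic when $\dim M-\dim N\ge\sqrt{8\dim N}$, and the order of this bound is sharp.*

## INTRODUCTION

Agrachev and Gamkrelidze [1] determined the points at which an arbitrarily small perturbation can make a smooth map fail to be open. These *quasi-extremal* points are the critical points at which some scalar projection of the Hessian has index less than the corank. This paper treats the corresponding global question: when can all quasi-extremal points be removed by a homotopy? For maps of a closed manifold into $\mathbb R^n$ they never can. For a compact target the answer depends on the topology.

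Throughout, $M$ and $N$ are closed connected smooth manifolds with
$$\dim N=n\ge2,\qquad \dim M=m=n+d,\qquad d\ge1 .$$
A smooth map $M\to N$ is *stably open* if all $C^2$-close smooth maps are open. This is equivalent to the absence of quasi-extremal points. Such a map is a change of variables that creates no new local minima, for any cost function on $N$, even after perturbation.

In Section 1 we show that there are exactly two obstructions to making a map stably open. One is the index of the image of the fundamental group. The other is the existence of a continuous field of 2-jets that are not quasi-extremal. If such a field exists, every continuous open map in the homotopy class is a uniform limit of stably open real-analytic maps.

In Section 2 we study the second obstruction. It vanishes for $d\ge\sqrt{8n}$, and it is nonzero in an infinite series of examples with $d=\sqrt{2n}-O(1)$. For maps of an orientable 4-manifold to an orientable 3-manifold it vanishes exactly when the signature does.

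The necessity of the condition on the fundamental group is due to Smale [12]. Walsh [13] proved it sufficient for the existence of a continuous open map. For maps to surfaces, our problem is the elimination of definite folds, solved by Saeki [11] and by Gay and Kirby [7]. For higher-dimensional targets, Ando's h-principle [3] admits very general classes of singularities, but requires that definite folds be allowed. Definite folds are removed in [4] by fibrewise surgery, at the price of changing $M$.

Our proof uses the wrinkling theorem of Eliashberg and Mishachev [5]. We also use fibrewise surgery as in [4], combined with Smale's idea of handle trading so that $M$ is preserved. Proposition 1.1 is close to Ando's theorem, but we need a different conclusion and prove it directly.

We use the notation of [1]. A covector $\psi$ applied to a vector $v$ is written $\psi v$. The Hessian of a map is its second differential, restricted to the kernel of the first differential and taken modulo its image. The index $\operatorname{ind}q$ of a quadratic form is the largest dimension of a subspace on which it is negative definite. A *fold* is a critical point of corank one with nondegenerate Hessian; it is definite or indefinite according as the Hessian is.

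## 1. Maps without Quasi-Extremal Points

**1°.** Let $V$ and $W$ be vector spaces with $\dim V-\dim W=d$. Consider pairs $(A,H)$, where $A:V\to W$ is linear and $H:V\to W$ is quadratic.

**Definition 1.1.** A pair $(A,H)$ is *quasi-extremal* if there is a covector $\psi\ne0$ such that
$$\psi A=0,\qquad \operatorname{ind}(\psi H|\ker A)<\dim\operatorname{coker}A .$$
A point of a smooth map is quasi-extremal if its first and second differentials form such a pair.

This property depends only on the Hessian. In particular, a point is quasi-extremal for a map $(z,w)\mapsto(z,\varphi(z,w))$ if and only if it is so for $\varphi(z,\cdot)$.

**Definition 1.2.** A *formal solution* over a continuous map $g:M\to N$ is a continuous field of pairs $(A_x,H_x):T_xM\to T_{g(x)}N$, none of which is quasi-extremal.

The existence of a formal solution depends only on the bundles $TM$ and $g^*TN$.

**LEMMA 1.1.** (i) *A pair is quasi-extremal if and only if there are a covector $\psi\ne0$ and a $(d+1)$-dimensional subspace $E\subset\ker A$ with $\psi A=0$ and $\psi H|E\ge0$. Such pairs form a closed set.*

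(ii) *A smooth map $M\to N$ is stably open if and only if it has no quasi-extremal points.*

**Proof.** The first assertion of (i) follows from $\dim\ker A=d+\dim\operatorname{coker}A$. The second follows from the compactness of the set of all $(\psi,E)$ with $|\psi|=1$.

A map without quasi-extremal points is open, by the Fundamental Lemma of [1] (see also [2, Theorem 20.3]). By (i), nearby maps have no such points either. Conversely, at a quasi-extremal point we can perturb the 2-jet so that $\ker A=E$, $\operatorname{im}A=\ker\psi$ and $\psi H|E>0$. The point becomes a definite fold, at which the map is not open. ∎

**THEOREM 1.1.** *Let $g:M\to N$ be a continuous map of closed connected manifolds, $m>n\ge2$.*

(a) *The map $g$ is homotopic to a stably open map if and only if $g_*\pi_1(M)$ has finite index in $\pi_1(N)$ and there is a formal solution over $g$.*

(b) *If $g$ is open, it is a uniform limit of stably open maps if and only if there is a formal solution over $g$.*

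*In both cases the stably open maps can be chosen real-analytic.*

We will use four known results.

**(W)** [13] For $m\ge3$, a map $M\to N$ is homotopic to a continuous open map if and only if the image of $\pi_1(M)$ has finite index.

**(HA)** [6, Theorem 3.1.1] Let $s$ be a section of $J^2(M\times\mathbb R,N)$. There are an arbitrarily $C^0$-small isotopy $h_\lambda$ of $M\times\mathbb R$, with $h_0=\mathrm{id}$, and a smooth map defined near $h_1(M\times0)$ whose 2-jet is arbitrarily close to $s$.

**(WR)** [5, Theorem 1.5A; see also 4, Appendix A] Let a smooth map $f$ be covered by a fibrewise surjective map $\Phi$ of tangent bundles, with $\Phi=df$ near a closed set $K$. Then $f$ can be $C^0$-approximated, without change near $K$, by a map that is a submersion outside disjoint, arbitrarily small *wrinkles*. In suitable coordinates in the source and target, a wrinkle is the map
$$(y,z,x)\mapsto\bigl(y,\;P(y,z)+q(x)\bigr),\qquad P=z^3+3(|y|^2-1)z. \tag{1}$$
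It is defined near the *membrane* $\{|y|^2+z^2\le1,\ x=0\}\subset\mathbb R^{n-1}\times\mathbb R\times\mathbb R^d$, and $q$ is a nondegenerate quadratic form.

**(GK)** [7, Theorem 1.1 and Section 3] The map $S^1\times D^2\to D^2$ given by $(\theta,u)\mapsto\frac12(1+|u|^2)\theta$ coincides near the boundary with a map $S^1\times D^2\to D^2$ whose only critical points are indefinite folds.

**Proof of Theorem 1.1.** The jets of a stably open map form a formal solution, and uniformly close maps are homotopic. Together with (W), this proves necessity in both parts. By (W), sufficiency in (a) follows from sufficiency in (b). Analytic maps are obtained by $C^2$-approximation. It remains to prove sufficiency in (b), which occupies the rest of this section.

**2°.** We first construct the singularities that are forced by the tangent bundles.

**Proposition 1.1.** *Suppose that there is a formal solution over $g$. Then there are a smooth map $f$, arbitrarily $C^0$-close to $g$, and a compact set $\Sigma\subset M$ such that:*

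(i) *$\Sigma$ is a finite union of submanifolds of dimension less than $n$;*

(ii) *no point of $\Sigma$ is quasi-extremal for $f$;*

(iii) *$f|(M\setminus\Sigma)$ is covered by a fibrewise surjective bundle map $\Phi$ that equals $df$ near $\Sigma$.*

**Proof.** After approximation, and with the help of connections, the formal solution is a smooth section of $J^2(M,N)$. Pull it back to $M\times\mathbb R$ and apply (HA). We obtain a map $F:X\to N$, where $X$ is a neighbourhood of the hypersurface $Y=h_1(M\times0)$.

Let $t$ be the coordinate on $\mathbb R$, and put $\tau=t\circ h_1^{-1}$, so that $Y=\{\tau=0\}$. The covector fields $dt$ and $d\tau$ are homotopic through nowhere vanishing fields. The 2-jet of
$$G=(F,t):X\to N\times\mathbb R$$
is close to $(A\oplus\mathrm{id},H)$, so $G$ has no quasi-extremal points. The map $F|Y$ is $C^0$-close to $g$. We will move $Y$ by a $C^0$-small isotopy and take $f=F|Y$.

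Perturb $G$ to a generic analytic map. We may assume that every fibre of $F$ contains finitely many critical points of $F$, and likewise for $G$. Indeed, for a generic map to a $p$-manifold, the $r$-tuples of critical points with a common image have dimension at most $r(p-1)-(r-1)p=p-r$. The multijet transversality needed here is achieved by polynomial perturbations in analytic embeddings.

Let $\Lambda$ be the critical set of $G$. No fibre of $F$ contains an arc of $\Lambda$. For $F$ would be regular along a subarc, so $dt$ would vanish on $\ker dF$ there, and the subarc would lie in a fibre of $G$.

After shrinking $X$, we can stratify the analytic set $\Lambda$ into finitely many manifolds on which $F$ has constant rank [8]. By the preceding remark, $F$ immerses each of them. We thus have closed sets $\varnothing=\Lambda_{-1}\subset\Lambda_0\subset\dots\subset\Lambda_n=\Lambda$ such that $S_j=\Lambda_j\setminus\Lambda_{j-1}$ is a $j$-manifold immersed by $F$.

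Call a function *basic* if it is locally of the form $\omega\circ F$ with $\omega$ smooth.

**LEMMA 1.2.** *One can deform $\tau$, moving $Y=\{\tau=0\}$ by an arbitrarily $C^0$-small isotopy, so that $Y$ is transversal to every $S_j$ and $\tau-t$ is basic near $Y\cap\Lambda$.*

**Proof.** Suppose that $\theta=\tau-t$ is basic on an open set $U\supset Y\cap\Lambda_{j-1}$. Adding a small generic constant to $\tau$ preserves this property and makes $Y$ transversal to all the strata. The set $C=(Y\cap S_j)\setminus U$ is compact. Choose a compactly supported function $a$ on $S_j$, equal to $1$ near $C$, such that $d(\tau|S_j)\neq0$ on its support.

The normal exponential map of the immersion $F|S_j$ is a local diffeomorphism near the zero section. Lift $F$ through it and project to $S_j$. This gives a retraction $r$ of a neighbourhood of $S_j$ onto $S_j$ that locally factors through $F$. Let $\varrho$ be the squared distance to $S_j$, and let $\kappa$ be a cutoff function equal to $1$ near $0$. For small $\delta$ put
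$$\tau_s=\tau+s\,\kappa(\varrho/\delta^2)\,e,\qquad e=(a\circ r)(\theta\circ r-\theta),\qquad 0\le s\le1 .$$
The added term vanishes on $S_j$ and near $\Lambda_{j-1}$. Near $S_j$ we have
$$\tau_1-t=(1-a\circ r)\,\theta+(a\circ r)(\theta\circ r).$$
This function is basic near $C$ and near $S_j\cap U$. Hence $\tau_1-t$ is basic near $\Lambda_j\cap\{\tau_1=0\}$.

Choose a vector field $\xi$ tangent to $S_j$ with $\xi\tau>0$ on the support of $a$. Both $e$ and $\xi e$ vanish on $S_j$, and $\xi\varrho=O(\varrho)$. Therefore $\tau_s-\tau$ and $\xi(\tau_s-\tau)$ are $O(\delta)$. So the zero sets of $\tau_s$ remain regular, and they are carried into one another by a flow along $\xi$ of size $O(\delta)$. Induction on $j$, followed by one more generic constant, completes the proof. ∎

Near $Y\cap\Lambda$, the map $(F,\tau)$ now differs from $G$ by local diffeomorphisms $(y,t)\mapsto(y,t+\omega(y))$ of the target. Hence $F|Y$ has no quasi-extremal points on $\Sigma=Y\cap\Lambda$. This gives (i) and (ii).

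To obtain (iii), write $d\tau=dt+\mu\,dF$ near $\Sigma$, where $\mu$ is a section of $F^*T^*N$ patched together by a partition of unity. Cut $\mu$ off outside a small neighbourhood of $\Sigma$, and put
$$\beta=dt+\mu\,dF .$$
Outside $\Lambda$ the map $(dF,\beta)$ is surjective. Thus $\beta$ does not vanish on $Y$, and $dF$ maps $\ker\beta$ onto $TN$ over $Y\setminus\Sigma$. Suppose that $\beta$ is homotopic to $d\tau$ along $Y$ through nowhere vanishing fields, without change near $\Sigma$. Then we get an isomorphism $TY\to\ker\beta$ that is the identity near $\Sigma$. Its composition with $dF$ is the required $\Phi$.

The bundle $T^*X|Y$ has rank $m+1$ and the same orientation character as $Y$, and $Y\setminus\Sigma$ is connected. By Hopf's theorem, the only obstruction to this homotopy is an integer. It equals the obstruction to an unrestricted homotopy between $\beta$ and $dt$ along $Y$. We show that it can be changed arbitrarily.

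Take a small ball $O$ centred on $Y$ and disjoint from $\Lambda$ and from the support of $\mu$. In it choose coordinates $(y,w)\in\mathbb R^n\times\mathbb R^{d+1}$, with origin in $\{\tau>0\}$, such that $F=y$. On a compact subset of $O\cap\{\tau>0\}$, replace $t$ by a function $\tilde t$ that equals a nondegenerate indefinite form $q(w)$ near the origin and is generic elsewhere. The new critical set of $(F,\tilde t)$ has codimension $d+1\ge2$.

Let $Z\subset\mathbb R^n$ be a small compact domain with smooth boundary. Since $n\ge2$, its Euler characteristic $\chi(Z)$ can be any integer. There is a small embedded $(m+1)$-ball $B$, with boundary transversal to $\{w=0\}$, such that $B\cap\{w=0\}=Z\times0$. To construct it, let the centre of a ball in $\mathbb R^{d+1}$ depend on $y$ so that this ball contains $0$ exactly when $y\in Z$.

Apply the inductive step of Lemma 1.2 to $\partial B$ and the stratum $\{w=0\}$. Near $\partial Z\times0$, the defining function of $B$ becomes $\omega(y)+q(w)$, with $\omega$ increasing outwards. Extend $\omega$ over $Z$, put $\mu=d\omega$ near $Z\times0$ and cut it off, and set $\beta=d\tilde t+\mu\,dF$. By the Poincaré–Hopf theorem, the zeros of $\beta$ in $B$ have total index $(-1)^{\operatorname{ind}q}\chi(Z)$.

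Join $B$ to $\{\tau\le0\}$ by a thin tube in $O$ that misses the critical set. The boundary of the resulting domain is isotopic to $Y$ inside $O$, and it has all the properties established above for $Y$. In particular, its conormal is still homotopic to the original $dt$. The obstruction has changed by the total index of the zeros of $\beta$ that were swept over. A suitable choice of $Z$ makes it vanish. Proposition 1.1 is proved. ∎

**3°.** From now on $g$ is open. Fix a metric on $N$, a small number $R>0$, and $\varepsilon\ll R$. Take $f$ from Proposition 1.1 within $\varepsilon$ of $g$. We will remove its quasi-extremal points by changes of size $O(R)$.

Choose finitely many points $x_i\in M\setminus\Sigma$ so that every point of $M$ is joined to one of them by a path whose image has diameter less than $\varepsilon$. Put $y_i=f(x_i)$. Around the $x_i$ choose disjoint coordinate cylinders in $M\setminus\Sigma$,
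$$O_i=\{|y|\le1.1,\ |x|\le1.1\}\supset B_i=\{|y|\le1,\ |x|\le1\},\qquad (y,x)\in\mathbb R^n\times\mathbb R^d,$$
with $\operatorname{diam}f(O_i)<\varepsilon$. We call the $B_i$ *boxes*.

In normal coordinates at $y_i$, replace $f$ on $O_i$ by $(1-\kappa)f+\kappa Ry$, where $\kappa=1$ near $B_i$ and $\kappa=0$ near $\partial O_i$. Each box now projects onto the ball of radius $R$ about $y_i$. The space of surjective linear maps $\mathbb R^m\to\mathbb R^n$ is connected, so we can adjust $\Phi$ to cover the new $f$ and to equal $df$ near the boxes.

Apply (WR) on $M\setminus\Sigma$, relative to the boxes and a neighbourhood of $\Sigma$. We change $f$ by less than $\varepsilon$, and take the wrinkles so small that their images have diameter $O(\varepsilon)$. A wrinkle with $q$ indefinite has no quasi-extremal points. All quasi-extremal points therefore lie in finitely many *definite* wrinkles. After changing signs of coordinates, we have $q(x)=|x|^2$ in each of these.

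**LEMMA 1.3.** *For every point $p$ outside the boxes there are an index $j$ and a path from $p$ to $(0,e_1)\in\partial B_j$ that otherwise avoids the boxes. The image of the path lies within $0.8R$ of $y_j$, and $\operatorname{dist}(f(p),y_j)>0.1R$.*

**Proof.** All statements about distances below hold up to $O(\varepsilon)$. If $p\in O_i$, move outwards along a ray to a point $p'\in\partial O_i$. Otherwise put $p'=p$. In either case the image of this path lies along a geodesic segment $I$ of length $1.1R$ starting at $g(p')$.

Consider the two points of $I$ at distances $0.4R$ and $0.7R$ from its start. One of them, say $b$, is at distance at least $0.15R$ from $f(p)$. All of $I$ is within $0.7R$ of $b$.

Let $U$ be a thin connected open neighbourhood of $I$ containing $g(p')$. Since $g$ is open and $M$ is compact, the image of each component of $g^{-1}(U)$ is open and closed in $U$. Hence $p'$ is joined in $g^{-1}(U)$ to a point over $b$. Continue this path to some $x_j$ with $y_j$ close to $b$.

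Reroute the path along $\partial O_l$ wherever it enters a cylinder $O_l$, and finish along the ray $y=0$ in $O_j$. Outside the cylinders $f$ is close to $g$, and the last ray is mapped close to $y_j$. ∎

**4°.** We next describe an operation that joins two sheets of a map without changing the manifold.

Let $\Omega$ be an open $n$-ball and $\iota:\Omega\to N$ an immersion. Let $\sigma_\pm:\Omega\to M$ be embeddings with $f\sigma_\pm=\iota$. We assume that they extend, with disjoint images, to a slightly larger ball, and we call them *sheets*. They have disjoint tubular neighbourhoods $\varphi_\pm:\Omega\times\mathbb R^d\to M$ with $f\varphi_\pm(\omega,\xi)=\iota(\omega)$.

Let $\rho$ be a function on $\Omega$ for which $0$ is a regular value and $Z=\{\rho\ge0\}$ is compact. Put
$$T_\rho=\{(\omega,u,v)\in\Omega\times\mathbb R\times\mathbb R^d:\ |v|^2-u^2=\rho(\omega)\}. \tag{2}$$
The map $(\omega,u,v)\mapsto\varphi_{\operatorname{sign}u}(\omega,|u|v)$ is a diffeomorphism of $T_\rho\cap\{u\ne0\}$ onto the two tubular neighbourhoods with $\sigma_\pm(Z)$ removed. Indeed, the equation $|\xi|^2/u^2-u^2=\rho$ has a unique positive root unless $\xi=0$ and $\rho\ge0$.

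Use this map to glue $T_\rho$ to $M\setminus(\sigma_+(Z)\cup\sigma_-(Z))$. The result is a closed manifold $M_\rho$ with a map $f_\rho$, equal to $f$ on the old part and to $\iota(\omega)$ on $T_\rho$. The new critical points are given by $u=0$, $v=0$, and they are indefinite folds.

**LEMMA 1.4.** *Suppose that for some $c\in\Omega$ the points $\sigma_\pm(c)$ are joined in a fibre of $f$ by an embedded arc $\alpha$ of regular points, which meets the sheets only at its ends. Let $\Delta\subset\Omega\setminus\{c\}$ be a smooth closed ball, and let $\ell$ be an embedded arc leading from $\partial\Delta$ to $c$ outside $\Delta$. Let $\mathcal N$ be a neighbourhood of the sheets and of $\alpha$. Then there is a smooth map $\tilde f:\tilde M\to N$ such that:*

(i) *outside a small neighbourhood of $\alpha$ it coincides with $f_\rho:M_\rho\to N$, where the images of $\varphi_\pm$ lie in $\mathcal N$, and $\rho$ equals a prescribed defining function of $\Delta$ outside a small neighbourhood of $\ell$;*

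(ii) *all new critical points are indefinite folds, and the new part of $\tilde M$ is mapped into $\iota(\Omega)$;*

(iii) *there is a diffeomorphism $M\to\tilde M$ equal to the identity outside $\mathcal N$.*

**Proof.** Identify a neighbourhood of $\alpha$ with $\Omega_0\times\mathbb R^d$, where $\Omega_0$ is a small ball about $c$. We can do this so that $f$ is the projection, the sheets are horizontal, and $\alpha$ is a segment. Choose $\varphi_\pm$ independent of $\omega\in\Omega_0$, with $\alpha$ leaving both ends along the ray $\mathbb R_+e_1$. If $d\ge2$, choose their orientations so that the connected sum produced by (2) is orientable.

Perform the gluing (2) in a single fibre $\mathbb R^d$, with a real parameter $t$ in place of $\rho(\omega)$. The results are the levels of a Morse function $t$ on a $(d+1)$-manifold. This function has one critical point, of index $1$ and value $0$. At positive levels, $\alpha$ closes up to a circle with trivial normal bundle, which crosses the belt sphere $\{u=0\}$ once.

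Attach a 2-handle along this circle, with critical value $1/2$, leaving the part $t\le1/4$ unchanged. Call the resulting manifold $\Gamma$. Its two critical points cancel [9, Theorem 5.4]. Thus there is a deformation $t_s$ of $t=t_0$ such that $t_1$ has no critical points. It is supported in a compact set on which $|t_s|<1$.

Choose a small embedded $S^{n-2}\times D^2\subset\Omega_0$. Let $\rho_0$ equal $-1$ outside it. Inside it, let $\rho_0$ be a function of the radius in $D^2$ that decreases from $1$ to $-1$ with no critical values in between. Replace $\Omega_0\times\mathbb R^d$ by the hypersurface
$$\{t=\rho_0(\omega)\}\subset\Omega_0\times\Gamma . \tag{3}$$
The hypersurfaces $\{t_s=\rho_0\}$ are nonsingular, because $t_s$ and $\rho_0$ have no common critical values. The hypersurfaces $\{t_1=s\rho_0+s-1\}$, $0\le s\le1$, are also nonsingular. Outside a compact set, all of them are identified with $\Omega_0\times\mathbb R^d$. Hence (3) is diffeomorphic to $\Omega_0\times\mathbb R^d$ by a diffeomorphism that is the identity outside a compact set.

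The projection of (3) to $\Omega_0$ has folds over $\{\rho_0=0\}$ and $\{\rho_0=1/2\}$. Their Hessians have indices $1$ and $2$ in $d+1$ variables, so both are indefinite if $d\ge2$. If $d=1$, the second fold is definite. On a neighbourhood of it, the projection is the product of $\mathrm{id}_{S^{n-2}}$ and the map in (GK). We replace the second factor by the map with indefinite folds that (GK) provides.

Over $\{\rho_0<1/4\}$ the result coincides with $M_{\rho_0}$. Now push a finger out of the domain $\{\rho_0\ge0\}$ along $\ell$, and expand its tip to $\Delta$. This isotopy of domains is given by functions $\rho_s$ that have $0$ as a regular value and are unchanged near $\{\rho_0\ge1/4\}$. Defining functions of a domain form a convex set, so $\rho_1$ can be prescribed as in (i).

The manifolds $M_{\rho_s}$, each modified in the same way over $\{\rho_0\ge1/4\}$, form a smooth bundle over $[0,1]$ that is trivialized outside $\mathcal N$. The last of them is $\tilde M$. ∎

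**5°.** We can now remove the definite wrinkles. Consider one of them, in the coordinates (1), and denote the target coordinates by $(y,h)$.

Let $\eta>0$ be small. Let $\zeta(y)$ be a smooth positive function slightly larger than $\sqrt{\max(1-|y|^2,0)}$. Enlarge the membrane to
$$D=\{x=0,\ |y|\le1+2\eta,\ -\zeta(y)-2\eta\le z\le\zeta(y)\}.$$
We have $\partial_zP>0$ for $z\le-\zeta(y)$. So $f$ maps the part $\Delta=D\cap\{z\le-\zeta(y)-\eta\}$ diffeomorphically onto a slab $h_0(y)\le h\le h_1(y)$. We round the corners of $\Delta$.

Choose a smooth function $h_-(y)$ slightly below the minimum of $P(y,\cdot)$ on $D$. The region
$$L=\{|y|\le1+\eta,\ h_-(y)\le h\le h_1(y)\}$$
lies in the target chart and has diameter $O(\varepsilon)$.

*The first sheet.* By Lemma 1.3 there is a path $\gamma$ from the side $|y|=1+2\eta$ of $\Delta$ to a box $B_j$. Let it begin by running outwards in $\{x=0\}$. Make it avoid all the discs $D$ and all other membranes, by detours in their small neighbourhoods, and make it avoid $\Sigma$, which has codimension at least two.

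Since $m\ge3$ and $n\ge2$, a small perturbation gives the following properties simultaneously for all definite wrinkles:

- the arcs $\gamma$ are embedded and disjoint;
- the curves $f\gamma$ are immersed;
- each $\gamma$ ends at a point $c$ of $\partial B_j$ with $x=e_1$;
- $f(c)$ is within $0.05R$ of $y_j$, and is the image of no other point of these arcs.

Choose $n$-planes along $\gamma$ that contain its tangent and are transversal to the fibres. They thicken $\Delta\cup\gamma$ to an embedded open $n$-ball $\Omega$ transversal to the fibres. Let $\sigma_+$ be its inclusion, and put $\iota=f|\Omega$.

*The second sheet.* Assign disjoint closed intervals $J\subset(0,1)$ to the definite wrinkles. Identify $B_j$ with the product of the $R$-ball about $y_j$ and the unit $d$-ball. Put
$$\sigma_-(\omega)=\bigl(\iota(\omega),\,b(\omega)e_1\bigr)\in B_j .$$
Here $b:\Omega\to J$ equals a constant $b_0$ near $\Delta$, and increases strictly along $\gamma$ after a short initial piece. The map $\sigma_-$ is an immersion and is injective on $\Delta\cup\gamma$. It is therefore an embedding if $\Omega$ is thin.

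Let $\alpha$ be the segment in $B_j$ that joins $\sigma_-(c)$ to $\sigma_+(c)$. It lies over $f(c)$, so it meets no sheet except at its ends. By the last inequality of Lemma 1.3, it also misses all the horizontal plates $L\times\{b_0e_1\}$.

The sets $D\cup\sigma_+(\Omega)\cup\sigma_-(\Omega)\cup\alpha\cup(L\times\{b_0e_1\})$ belonging to different wrinkles are thus disjoint. Apply Lemma 1.4 to each wrinkle, with $\ell=\gamma$, with thin disjoint neighbourhoods $\mathcal N$, and with
$$\rho=(h_1-h)(h-h_0)$$
near the part $|y|\le1+\eta$ of $\Delta$. After identifying $\tilde M$ with $M$, we have changed $f$ by less than $2R$.

*Extension of the membrane.* Over this part of the slab, define a section of $T_\rho$ by
$$v=\nu e_1,\qquad \nu+u=k\,(h-h_0),\qquad \nu-u=(h_1-h)/k .$$
Here $k(y,h)$ is smooth and positive, and $k^2=(h-h_1)/(h-h_0)$ outside a slightly larger slab. Above that slab we have $v=0$ and $u>0$, so the section lies in the old membrane. Below it we have $v=0$ and $u<0$, so the section lies in the plate $L\times\{b_0e_1\}$. Continue it along this plate down to $h=h_-(y)$.

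We obtain an embedded disc
$$\{|y|\le1+\eta,\ z_-(y)\le z\le\zeta(y)\}$$
on which $f=(y,P(y,z))$. The function $P$ is the old one for $z\ge-\zeta(y)$, and $\partial_zP>0$ on the added part. Moreover,
$$P(y,z_-(y))=h_-(y)<P(y,z)\qquad\text{for all } z>z_-(y). \tag{4}$$

Extend the coordinates $(y,z,x)$ to a neighbourhood of this disc, keeping $y$ equal to the first component of $f$. On the added part, replace $z$ by the solution $z'$ of $P(y,z')+|x|^2=h\circ f$. Then $f=(y,P+|x|^2)$ on the whole neighbourhood.

*Cancellation.* There is a smooth function $p(y,z)\ge0$, compactly supported in the interior of the disc, such that $\partial_z(P-p)>0$. For a fixed $y$, this follows from (4) and from $\partial_zP>0$ at both ends. The same function of $z$ works for nearby $y$, and for $|y|>1$ we may take zero. A partition of unity in $y$ combines these choices.

Let $\kappa\ge0$ be a nonincreasing cutoff function with small support and $\kappa(0)=1$. Replace the last component of $f$ by
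$$P(y,z)+|x|^2-\kappa(|x|^2)\,p(y,z).$$
Its gradient in $x$ is $2x(1-\kappa'p)$, which is nonzero for $x\ne0$. At $x=0$ its derivative in $z$ is positive. So the wrinkle disappears and no critical points are created.

The remaining critical points lie on $\Sigma$, in indefinite wrinkles, or on indefinite folds. None of them is quasi-extremal. The final map is within $O(R)$ of $g$, and $R$ is arbitrarily small. Theorem 1.1 is proved. ∎

## 2. Existence of Formal Solutions

**1°.** We now ask when the condition on the fundamental group suffices by itself.

**THEOREM 2.1.** (a) *Suppose that $n\le d^2/8$ or $n\le\min\{d+3,\ d(d+3)/2\}$. Then there is a formal solution over every map $M\to N$. Consequently every open map $M\to N$ is a uniform limit of stably open analytic maps, and a homotopy class contains a stably open map if and only if the image of $\pi_1(M)$ has finite index.*

(b) *Suppose that $n>d(d+3)/2$ and that $m+2$ is a power of two. Then every smooth map $\mathbb RP^m\to S^n$ has a quasi-extremal point.*

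**Proof.** (a) First let $n\le d+3$. Matrices of corank two have codimension $2(d+2)>m$. Hence a generic bundle map $A:TM\to g^*TN$ has corank one along a closed $(n-1)$-manifold and is surjective elsewhere.

Over that manifold, the traceless quadratic maps $\ker A\to\operatorname{coker}A$ form a bundle of rank $d(d+3)/2$. If $n\le d(d+3)/2$, this bundle has a nowhere vanishing section. A nonzero traceless form is indefinite, so any extension $H$ of this section gives a formal solution.

Now let $n\le d^2/8$. Put $a=\lfloor d/2\rfloor$ and $b=d-a$. Take generic bundle maps
$$A:TM\to g^*TN,\qquad P:TM\to\mathbb R^a,\qquad Q:TM\to\mathbb R^b,\qquad B:\mathbb R^a\otimes\mathbb R^b\to g^*TN,$$
and set $H(v)=B(Pv,Qv)$.

At a point of $M$, let $k$ be the corank of $A$, and let $c$ be the corank of the square matrix $(A,P,Q)$. The image of $\ker A$ under $(P,Q)$ has codimension $c-k$ in $\mathbb R^d$. The quadratic form $\psi B$ on $\mathbb R^a\oplus\mathbb R^b$ has index $j=\operatorname{rank}\psi B$. Therefore
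$$\operatorname{ind}(\psi H|\ker A)\ge j-(c-k).$$
If the pair is quasi-extremal, then $\psi A=0$ and $c\ge j+1$ for some $\psi\ne0$.

For fixed $\psi$ and $j$, these conditions have codimension $m+j(j+1)+(a-j)(b-j)$. Furthermore,
$$j(j+1)+(a-j)(b-j)=2j^2-(d-1)j+ab\ \ge\ \frac{d^2-1}{4}-\frac{(d-1)^2}{8}\ \ge\ \frac{d^2}{8}\ \ge\ n .$$
The direction of $\psi$ depends on $n-1$ parameters. So the excluded set has codimension greater than $m$, and a generic section avoids it. The remaining assertions of (a) follow from Theorem 1.1.

(b) Let $V$ and $W$ be Euclidean bundles over $M$ whose ranks differ by $d$. Let $\mathcal Y\to M$ be the bundle of pairs $([\psi],E)$, where $[\psi]\in P(W^*)$ and $E\subset V$ is a $(d+1)$-plane. A field $(A,H)$ defines a section of the vector bundle
$$\frac{\operatorname{Hom}(V,W)}{\operatorname{Hom}(V/E,\ker\psi)}\ \oplus\ \bigl(S^2_0E^*\otimes (W/\ker\psi)\bigr) \tag{5}$$
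over $\mathcal Y$, where $S_0^2$ denotes traceless forms.

At a zero of this section we have $E\subset\ker A$ and $\psi A=0$, and $\psi H|E$ is a multiple of the metric. By Lemma 1.1, applied to $\psi$ or $-\psi$, the pair is quasi-extremal there. Hence a formal solution forces the top Stiefel–Whitney class of (5) to vanish.

Integration of this class over the fibres gives a characteristic class $\Theta(V,W)\in H^r(M;\mathbb Z_2)$ of degree
$$r=d+1+\frac{d(d+3)}2 .$$
It is a polynomial in the Stiefel–Whitney classes of $V$ and $W$. The hypothesis on $n$ says that $r\le m$.

Suppose that there is a formal solution over $g:\mathbb RP^m\to S^n$. Let $\lambda$ be the nontrivial line bundle and $x=w_1(\lambda)$. Adding the identity map of $\lambda$ gives a field without quasi-extremal pairs from $V=TM\oplus\lambda$ to $W=g^*TS^n\oplus\lambda$. We have
$$w(V)=(1+x)^{m+2}=1,\qquad w(W)=1+x .$$
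So $\Theta(V,W)$ can be computed from the bundles $\mathbb R^n\oplus\mathbb R^{d+1}$ and $\mathbb R^n\oplus\lambda$.

For these bundles, let $A$ be the sum of the identity of $\mathbb R^n$ and a $\lambda$-valued linear form on $\mathbb R^{d+1}$. Let $H$ be a $\lambda$-valued traceless form on $\mathbb R^{d+1}$. Together they have $r$ coefficients, which we take to be distinct homogeneous coordinates.

The resulting section of (5) vanishes at exactly one point over each point of a linear $\mathbb RP^{m-r}$, and nowhere else. It is transversal to zero, since variations of $([\psi],E)$ and of the $r$ coordinates span complementary subspaces of the fibre. Thus $\Theta=x^r\ne0$, a contradiction. ∎

**Remark.** For each $m=2^l-2$, take the largest $d$ allowed in (b). Then $d=\sqrt{2n}-O(1)$. By (W), continuous open maps $\mathbb RP^m\to S^n$ exist, so the square root in (a) cannot be replaced by a function of slower growth. We do not determine the best constant between $\sqrt2$ and $\sqrt8$.

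**2°.** The lowest pair of dimensions not covered by Theorem 2.1(a) is $m=4$, $n=3$. Here the stably open maps are exactly those whose critical points are all indefinite folds.

**THEOREM 2.2.** *Let $M^4$ and $N^3$ be closed, connected and orientable. A map $g:M\to N$ is homotopic to a stably open map if and only if $g_*\pi_1(M)$ has finite index and the signature of $M$ is zero.*

**Proof.** The bundle $TN$ is trivial. Consider pairs $(A,H)$ from $\mathbb R^4$ to $\mathbb R^3$. Let $\mathcal U$ be the closed set of pairs for which either $\operatorname{corank}A\ge2$, or the corank is one and the Hessian is a multiple of the metric.

Every pair in $\mathcal U$ is quasi-extremal. Conversely, a field that avoids $\mathcal U$ yields a formal solution: make $A$ generic and subtract the trace of the Hessian along the singular set. So we must decide when there is a field that avoids $\mathcal U$.

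Apart from a subset of codimension six, $\mathcal U$ is a connected submanifold of codimension four. With $K=\ker A$ and $C=\operatorname{coker}A$, its normal space is
$$\operatorname{Hom}(K,C)\oplus(S_0^2K^*\otimes C).$$
This space is canonically oriented. Reversing the orientation of $K$ reverses both summands, and reversing that of $C$ reverses neither. Hence the complement of $\mathcal U$ is 2-connected, with $\pi_3=\mathbb Z$ generated by a meridian. The only obstruction is therefore the intersection number of a generic field with $\mathcal U$.

Let $S$ be the singular surface of a generic $A$. Its normal bundle is $\operatorname{Hom}(K,C)$; let $e$ be its Euler number, taken with twisted coefficients. The intersection number is the Euler number of $S_0^2K^*\otimes C$ over $S$. This equals $\pm2e$, as one sees on a finite cover on which $K$ is a complex line bundle and $C$ is trivial.

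Finally, $e=\pm p_1[M]$. This is the self-intersection formula of [10], and it can be checked as follows. Up to sign, $p_1[M]$ counts the points at which a generic homomorphism $TM\otimes\mathbb C\to\mathbb C^3$ is not surjective. Take the homomorphism $A+i\varepsilon A'$, with $A'$ generic and $\varepsilon$ small. Its degeneracy points correspond, with a common sign, to the zeros of the section of $\operatorname{Hom}(K,C)$ induced by $A'$ on $S$.

By the signature theorem, the obstruction is $\pm6$ times the signature of $M$. The assertion now follows from Theorem 1.1. ∎

## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," Itogi Nauki i Tekhniki, Sovr. Probl. Mat., Noveishie Dostizheniya, **35**, 109–134 (1989).
2. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer (2004).
3. Y. Ando, "Smooth maps with singularities of bounded K-codimensions," arXiv:0704.0115; "Cobordisms of maps with singularities of a given class," arXiv:0707.4329.
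4. Y. Eliashberg, S. Galatius, and N. Mishachev, "Madsen–Weiss for geometrically minded topologists," Geom. Topol., **15**, 411–472 (2011).
5. Y. Eliashberg and N. Mishachev, "Wrinkling of smooth mappings and its applications. I," Invent. Math., **130**, 345–369 (1997).
6. Y. Eliashberg and N. Mishachev, *Introduction to the h-Principle*, Amer. Math. Soc. (2002).
7. D. Gay and R. Kirby, "Indefinite Morse 2-functions; broken fibrations and generalizations," Geom. Topol., **19**, 2465–2534 (2015).
8. R. Hardt, "Stratification of real analytic mappings and images," Invent. Math., **28**, 193–208 (1975).
9. J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton Univ. Press (1965).
10. T. Ohmoto, O. Saeki, and K. Sakuma, "Self-intersection class for singularities and its application to fold maps," Trans. Amer. Math. Soc., **355**, 3825–3838 (2003).
11. O. Saeki, "Elimination of definite fold," Kyushu J. Math., **60**, 363–382 (2006); "Elimination of definite fold II," arXiv:1709.03804.
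12. S. Smale, "A note on open maps," Proc. Amer. Math. Soc., **8**, 391–393 (1957).
13. J. J. Walsh, "Monotone and open mappings on manifolds. I," Trans. Amer. Math. Soc., **209**, 419–432 (1975); "Monotone and open mappings onto ANR's," Proc. Amer. Math. Soc., **60**, 286–288 (1976).
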